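# EACH GAUSSIAN RELEASE BUYS A SQUARE ROOT: TIGHT RATES FOR PRIVATE SVMS, SOFTMAX AND CONVEX ERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind averaging learns privately with one secure summation, and it therefore adds Gaussian noise only once. Gradient perturbation adds noise many times and is more accurate. We determine how much each additional noisy release is worth.

We allow $k$ adaptive Gaussian releases of arbitrary sensitivity-bounded statistics, followed by arbitrary post-processing. Suppose output perturbation misses the optimal excess risk of regularized convex empirical risk minimization (ERM) by a factor $\gamma$. We prove that the best $k$-release mechanism misses it by $\gamma^{2^{1-k}}$, up to logarithmic factors, as long as $\gamma$ is below a small power of the dimension. Each release thus takes the square root of the gap, and no design does better.

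The lower bound already holds for the hinge-loss SVM with more data points than dimensions. For two-class softmax regression, it determines the weakest regularization that $k$ releases can support. The optimal rate takes $(1+o(1))\log_2\log\gamma$ releases.

## 1 INTRODUCTION

In DP-Helmet (Kirschte et al.), each user trains an SVM or a softmax layer and perturbs it, and one secure summation averages the models. Privacy needs nothing beyond an output sensitivity bound. Accuracy lags behind gradient perturbation even when one user holds all the data: on CIFAR-100, Kirschte et al. report 52.8% against 71.6%. They attribute this in part to the ability of later iterations to correct earlier noise.

A different explanation is that model weights are the wrong statistic to perturb. One could release a regularization path, curvature information, or any nonlinear encoding of the data, and then decode. If some such choice worked, non-interactive learning could keep its single noise addition. We show that none does in the worst case, and we find the tradeoff for every number of releases.

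**Contribution.** We make three contributions.

**(1) The exact exponent for every number of releases.** With $1,2,3,\dots$ releases, the gap to the optimal rate is $\gamma,\gamma^{1/2},\gamma^{1/4},\dots$ (Thms. 3 and 4). For Lipschitz convex losses on the unit ball, where the optimal rate is $\sigma$, the $k$-release rate is $\sigma^{1-2^{-k}}$.

**(2) Linear classifiers are already hard.** The same exponents govern the SVM and the two-class softmax layer (Thm. 5). For these models a gap only opens when the data outnumber the dimensions, and our proof works in that regime.

**(3) A fingerprinting identity for features with a decaying spectrum.** Our hard features are Gaussian, with geometrically decaying variances in a random basis. An output can avoid their top eigenspace only by correlating with individual records (Lem. 8). The required correlation is the same whether the output removes a large or a tiny amount of noise, relative to the size of that noise. This is what makes the exponents tight.

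## 2 RELATED WORK

Table 1: Excess risk divided by the optimal rate, up to logarithmic factors. The gap $\gamma$ is defined in Def. 2.

| Method | Gaussian releases | Gap |
|---|---|---|
| Output perturbation (Chaudhuri et al., 2011; Jain & Thakurta, 2014; Lowy & Razaviyayn, 2021) | 1 | $\le\gamma$ |
| Phased localization (Feldman et al., 2020) | $\mathrm{polylog}(n)$ | $1$ |
| Gradient perturbation (Bassily et al., 2014) | $\mathrm{poly}(n)$ | $1$ |
| **Alg. 1** | $k$ | $\le\gamma^{2^{1-k}}$ |
| **Every mechanism (Thm. 4)** | $k$ | $\ge\gamma^{2^{1-k}}$ |

**Lower bounds on interaction.** Smith et al. (2017) and Dagan & Feldman (2020) study the local model. Menart & Nikolov (2025) study private gradient oracles. We place no such restriction: every release may depend on the entire dataset. This query model appears in a question of Steinke (2025) about private selection, for which Leeman & Manurangsi (2026) give a nearly optimal algorithm. We know of no published lower bound for convex ERM in this model beyond the general privacy lower bound.

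**Techniques.** Alg. 1 is the localization of Feldman et al. (2020) with a faster schedule, so our main contribution is the lower bound. Lem. 8 belongs to the family of fingerprinting and score arguments (Bun et al., 2014; Kamath et al., 2022; Cai et al., 2023). Gaucher et al. (2026) prove a related obstruction to exploiting an unknown covariance in private mean estimation. We bound correlations by mutual information as in Xu & Raginsky (2017), and we condition on all but a random subset of the data as in Negrea et al. (2019).

## 3 PRELIMINARIES

The letters $c,C$ denote positive universal constants that may change between lines. $I(\cdot\,;\cdot)$ is mutual information in nats, and $P_S$ is the orthogonal projection onto $S$.

**Definition 1 ($k$-release mechanism).** *A $k$-release mechanism with budget $\mu$ draws a data-independent seed $\omega$, computes*
$$Y_t=T_t(D,Y_{<t},\omega)+\mathcal N(0,\mathrm{Id}),\qquad t=1,\dots,k,$$
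*with fresh noise, and outputs $\Phi(Y_1,\dots,Y_k,\omega)$. The maps $T_t,\Phi$ are measurable, and $T_t$ may have any finite dimension. For all fixed $Y_{<t}$ and $\omega$, replacing one record of $D$ moves $T_t$ by at most $\mu_t$ in Euclidean norm, where $\sum_t\mu_t^2\le\mu^2$.*

Such a mechanism satisfies $\mu$-Gaussian differential privacy (Dong et al., 2022). DP-Helmet is a 1-release mechanism for every sensitivity-bounded local learner. More generally, $k$ secure summations of sensitivity-bounded messages with fresh Gaussian noise form a $k$-release mechanism.

**Definition 2 (Configuration).** *A configuration consists of integers $n$ and $1\le m\le d$, a budget $\mu\in(0,1]$, and a regularization parameter $\Lambda>0$. A record is a convex 1-Lipschitz loss $\ell:\mathbb R^d\to\mathbb R$ of rank at most $m$. This means $\ell(w)=\ell(P_Sw)$ for a record-dependent subspace $S$ of dimension at most $m$. Put*
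$$\mathcal J(w,D)=\frac\Lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w),\qquad \sigma=\frac{\sqrt d}{n\mu},\qquad\gamma=\frac{n\mu\sqrt m}{d},$$
*and assume $\gamma\ge1$. Let $\mathcal E_k$ be the infimum, over $k$-release mechanisms, of the worst-case excess risk $\sup_D\mathbb E[\mathcal J(w,D)-\min\mathcal J(\cdot,D)]$.*

Binary linear classifiers have $m=1$, and general convex losses have $m=d$. The optimal private rate is $\sigma^2/\Lambda$ up to logarithmic factors (Bassily et al., 2014). Output perturbation achieves $\gamma\sigma^2/\Lambda$.

## 4 THE VALUE OF $k$ RELEASES

**Algorithm 1:** Localization with $k$ releases

```
Data: dataset D, a configuration, number of releases k
Result: model w_k
E := 1024 · σ² · γ^(2^(1−k)) / Λ;    λ_1 := Λ
for t in 1, ..., k:
    v_t ← argmin_v  J(v, D) + 1[t > 1] · (λ_t / 2) · ‖v − w_{t−1}‖²
    R_t := 4tσ / λ_t
    w_t ← v_t + N(0, (R_t² / d) · Id)
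    λ_{t+1} := E / ((t + 1) · R_t)²
```

**Theorem 3 (Upper bound).** *Alg. 1 is a $k$-release mechanism with budget $\mu$. It shows that $\mathcal E_k\le C\gamma^{2^{1-k}}\sigma^2/\Lambda$.*

Appx. A contains the proof. For the lower bounds, fix a sufficiently large universal constant $C_0$, on which $c$ and $C$ do not depend. Define
$$\bar\gamma=\min\{\gamma,\,d^{1/(6k+29)}\},\qquad L=2k\lceil C_0\log_2(2\bar\gamma)\rceil,\qquad\Lambda_k^*=\frac{\sigma^2\,\bar\gamma^{2^{1-k}}}{L^{10}}.$$
We assume
$$\bar\gamma^{2^{-k}}\ge L^5.\tag{1}$$
Condition (1) says exactly that $\Lambda_k^*/\Lambda$ is at least the unrestricted rate $\sigma^2/\Lambda$.

**Theorem 4 (Main Theorem).** *Under (1),*
$$\mathcal E_k\ \ge\ \frac{c\,\Lambda_k^*}{\Lambda}\ =\ \frac{c}{L^{10}}\cdot\bar\gamma^{2^{1-k}}\cdot\frac{\sigma^2}{\Lambda}.$$
*This remains true if each release may spend the whole budget $\mu$.*

Thms. 3 and 4 match up to the factor $L^{10}$ whenever $\gamma\le d^{1/(6k+29)}$.

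Next, let $m=1$ and let the losses be $\varphi(y\langle x,w\rangle)$ with $\|x\|\le1$ and $y=\pm1$.

**Theorem 5 (SVM and softmax).** *Under (1), every $k$-release mechanism has the following worst-case excess risk.*

*(a) For the hinge loss and any $\Lambda\le1/64$, it is at least $c\min\{1,\Lambda_k^*/\Lambda\}$.*

*(b) For the logistic loss, and for the Huber-smoothed hinge loss with smoothing parameter at most 1, it is at least $c$ whenever $\Lambda\le c\Lambda_k^*$.*

Part (b) covers two-class softmax regression. With class weights $w_\pm$, its objective is the logistic objective of $w_+-w_-$ with parameter $\Lambda/2$, plus $\frac\Lambda4\|w_++w_-\|^2$. In the matching range and up to logarithmic factors, these classifiers can therefore be trained to small constant excess risk if and only if
$$\Lambda\gtrsim\frac{d}{(n\mu)^2}\Big(\frac{n\mu}{d}\Big)^{2^{1-k}}.$$

**Corollary 6.** *(a) Let $\gamma\to\infty$ with $d\ge\gamma^{C\log\log\gamma}$. Then $(1+o(1))\log_2\log\gamma$ releases are necessary and sufficient for $\mathcal E_k=O(\sigma^2/\Lambda)$.*

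*(b) Consider unregularized ERM over the unit ball with $m=d$, so that $\gamma=1/\sigma$. The $k$-release excess risk is at most $C\sigma^{1-2^{-k}}$. Under (1) and $d\ge\sigma^{-(6k+29)}$, it is at least $c\,\sigma^{1-2^{-k}}/L^5$.*

Thm. 4 and Cor. 6 are proved in Appx. F, and Thm. 5 in Appx. G.

## 5 WHY NO RELEASE CAN BE SKIPPED

### 5.1 The hard distribution

The construction uses the first $d'=L\lfloor(d-1)/L\rfloor\ge d/2$ coordinates. From here on, except in Appx. A, we write $d$ for $d'$ and $m$ for $\min\{m,d'\}$. The quantities $\sigma$, $\gamma$, $\bar\gamma$ and $L$ keep their values.

Split each $y\in\mathbb R^d$ into $L$ blocks $y_1,\dots,y_L$ of dimension $p=d/L$. Let $\Delta$ be the diagonal matrix that multiplies block $l$ by $2^{l-L}$. Put
$$G=\lfloor\bar\gamma^{2^{-k}}\rfloor,\qquad G_t=G^{2^t},\qquad\tau_t=48\,G/G_t.$$

Draw independent parameters $\Theta=(u,O_1,\dots,O_k)$, where $u\sim\mathcal N(0,\mathrm{Id}/d)$ and the $O_t$ are Haar orthogonal matrices. Given $\Theta$, draw independent records on $k+1$ levels.

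- **Level 0** has $n_0=\lceil G\sqrt d/L^5\rceil$ records $u+e_i$, with $e_i\sim\mathcal N(0,\mathrm{Id}/d)$.
- **Level $t\ge1$** has $n_t=\lceil G_td/(L^5\sqrt m)\rceil$ records. Each consists of $m$ independent vectors $x=O_t^\top\Delta g$, with $g\sim\mathcal N(0,\mathrm{Id})$.

Let $K_0=n_0/\sqrt d$, and let $K_t=n_t\sqrt m/d$ for $t\ge1$. The parameter choices give
$$G\ge L^5,\qquad \frac{G_t}{L^5}\le K_t\le\frac{2G_t}{L^5},\qquad n_t\ge\sqrt d\ge G_k^{3k+14},\qquad\sum_tn_t\le\frac{4n\mu}{L^5}.\tag2$$

Let $\Pi_t$ project onto the top eigenspace of level $t$, so that $\|\Pi_tw\|=\|(O_tw)_L\|$. The losses in Appx. F force every good model $w$ into the event
$$\mathcal G=\big\{\|w\|\le4,\ \ \langle u,w\rangle\ge\tfrac1{20},\ \ \|\Pi_tw\|\le\tau_t\text{ for }t=1,\dots,k\big\}.$$

**Proposition 7.** *If $w$ is computed from $k$ releases of sensitivity at most 2 each, then $\Pr[\mathcal G]\le1/2$.*

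Informally, the first release must find $u$, and its noise violates the constraint of level 1. Repairing level $t$ takes a later release, whose own noise violates level $t+1$.

### 5.2 Two lemmas

For a record $i$ of level $t\ge1$, define a symmetric matrix $\Gamma_i$ through its quadratic form:
$$a^\top\Gamma_ia=-\frac32\sum_{g\text{ in record }i}\ \sum_{l=1}^{L-1}l\,\langle g_{l+1},y_{l+1}\rangle\langle g_l,y_l\rangle,\qquad y=O_ta.$$

**Lemma 8 (Fingerprint).** *Let the unit vector $a$ be conditionally independent of $O_t$ given the level-$t$ records. Then*
$$\mathbb E\Big(\sum_ia^\top\Gamma_ia-p\,\big(1-L\|\Pi_ta\|^2\big)\Big)^2\le CL^2(n_tm+d).$$

We apply this identity to a small hidden part of the data. Fix the seed $\omega$. Let $H=(H_0,\dots,H_k)$, where $H_t$ is an independent uniformly random set of $h_t=G_t^{3t+14}$ indices of level $t$. Write the noise of release $t$ as $\xi_t+\xi_t'$, with independent $\mathcal N(0,\mathrm{Id}/2)$ summands. Define
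$$\mathcal F_t=\big(\Theta,\ H,\ \text{all records outside }H_0\cup\dots\cup H_t,\ \xi_{>t},\ Y_{\le t}\big).$$

Call an event $\mathcal G_t\subseteq\mathcal G$ *$t$-predictable* if there is a subspace $S_t$, determined by $\mathcal F_t$, such that $\dim S_t\le G_t^4$ and $\operatorname{dist}(w,S_t)\le L\tau_{t+1}$ on $\mathcal G_t$.

**Lemma 9 (Removing one release).** *In the setting of Prop. 7, let $1\le t\le k$. Every $t$-predictable event $\mathcal G_t$ contains a $(t-1)$-predictable event of probability at least $\Pr[\mathcal G_t]-C/L$.*

The proof uses the divisibility of Gaussian noise. Many reruns of release $t$ can share the half $\xi_t$ of their noise. Together they then reveal about as much as a single run, which is too little to fingerprint many different directions. Lems. 8 and 9 and Prop. 7 are proved in Appx. B–E.

## 6 LIMITATIONS & DISCUSSION

**Range.** The bounds match only for $\gamma\le d^{1/(6k+29)}$. For larger $n$ and fixed $k$, Thm. 4 still gives a gap polynomial in $d$, but we do not determine its size. For smooth classification losses we determine the threshold on $\Lambda$ and leave the rate above it open. The results concern worst-case empirical risk and have large constants, so they do not predict the CIFAR-100 numbers.

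**Model.** Def. 1 does not cover objective perturbation, the exponential mechanism, or privacy accounting that relies on subsampling. Alg. 1 is centralized. The lower bounds apply to Gaussian secure-summation protocols, but such protocols may need more rounds than Alg. 1.

## A PROOF OF THM. 3

The objective defining $v_t$ is $\lambda_t$-strongly convex. Replacing a record changes it by a $(2/n)$-Lipschitz function, so $v_t$ has sensitivity at most $2/(\lambda_tn)$. After rescaling to unit noise this gives $\mu_t=\mu/(2t)$, and $\sum_t\mu_t^2\le\mu^2$.

For $t\ge2$, comparing $v_t$ with $v_{t-1}$ yields
$$\mathbb E\mathcal J(v_t)\le\mathbb E\mathcal J(v_{t-1})+\lambda_tR_{t-1}^2/2=\mathbb E\mathcal J(v_{t-1})+E/(2t^2).$$
Hence $\mathbb E\mathcal J(v_k)\le\min\mathcal J+E$.

Put $x_t=\sigma R_t/E$ and $x_0=\sigma/\sqrt{\Lambda E}=\gamma^{-2^{-k}}/32$. Then $x_t=4t^3x_{t-1}^2$. Jensen's inequality gives $\sum_{t\ge1}2^{-t}\ln(4t^3)\le\ln32$. Therefore $x_k\le(32x_0)^{2^k}=1/\gamma$, which means $R_k\le E/(\sigma\gamma)=E\sqrt{d/m}$.

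Each loss depends on at most $m$ orthonormal coordinates of the last noise vector. That noise therefore adds at most $R_k\sqrt{m/d}+\Lambda R_k^2/2\le E+512E$ to the expected objective. ∎

## B INFORMATION BOUNDS

In Appx. B–E, each release has sensitivity at most 2.

**Lemma 10.** *Let $X$ be a set of $h$ records. Let $\mathcal C$ consist of $\Theta$, $H$, some other records, and some of the $\xi_t$. Then $I(X;Y\mid\mathcal C)\le Lh$. The bound also holds for any adaptive sequence of at most $k$ such releases whose noise has conditional variance at least $1/2$.*

*Proof.* The records are independent given $\Theta$. Conditioning on all records outside $X$ can therefore only increase the information, so assume $\mathcal C$ contains them. The chain rule and independence give
$$I(X;Y\mid\mathcal C)\le\sum_iI(X_i;Y\mid X_{-i},\mathcal C).$$
Each term is at most the largest KL divergence between the transcripts of two neighboring datasets. This is at most $4k\le L$. ∎

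We use the Donsker–Varadhan inequality in the following form. If $\mathbb E'$ makes $X$ and $U$ conditionally independent given $\mathcal C$, with the same conditional marginals, then
$$\mathbb Ef(X,U,\mathcal C)\le I(X;U\mid\mathcal C)+\ln\mathbb E'e^{f}.$$

**Lemma 11.** *(a) Let $Z\sim\mathcal N(0,v\,\mathrm{Id})$ be independent of $\mathcal C$, and let the unit vector $a$ be determined by $(\mathcal C,U)$. Then $\mathbb E\langle a,Z\rangle^2\le v\,(2+4I(Z;U\mid\mathcal C))$.*

*(b) For a fixed symmetric $B$ with $\|B\|_{\rm op}\le1$,*
$$\mathbb E\big[\exp\big(\langle B,\Gamma_i\rangle/(8L\sqrt m)\big)\ \big|\ \Theta\big]\le\exp(\|B\|_F^2).$$

*Proof.* (a) Take $f=\langle a,Z\rangle^2/(4v)$, for which $\mathbb E'e^f=\sqrt2$.

(b) We have $\langle B,\Gamma_i\rangle=\sum_gg^\top Qg$. The symmetric matrix $Q$ has blocks $-\frac34l\,(O_tBO_t^\top)_{l+1,l}$ and their transposes, and is zero elsewhere. So $\operatorname{tr}Q=0$, $\|Q\|_{\rm op}\le2L$ and $\|Q\|_F\le L\|B\|_F$.

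For $|z|\le1/4$ we have $-z-\frac12\ln(1-2z)\le2z^2$. Hence $\ln\mathbb Ee^{sg^\top Qg}\le2s^2\|Q\|_F^2$ for $s=1/(8L\sqrt m)$. Sum this over the $m$ vectors of the record. ∎

## C PROOF OF LEM. 8

Write $O=O_t$. Condition on $a$ and on the $n_tm$ vectors $x$ of level $t$. With respect to Haar measure, $O$ then has density proportional to
$$\pi(O)=\exp\Big(-\tfrac12\sum_x\|\Delta^{-1}Ox\|^2\Big).$$
Regard $y=Oa$ and each $g=\Delta^{-1}Ox$ as functions of $O$.

Take a coordinate $\alpha$ of block $l+1$ and a coordinate $\beta$ of block $l$. Let $\partial_{\alpha\beta}$ be the derivative along left multiplication of $O$ by the rotation of these two coordinates, oriented so that
$$\partial_{\alpha\beta}\,y_\alpha=y_\beta,\qquad\partial_{\alpha\beta}\,y_\beta=-y_\alpha.$$
Then $\partial_{\alpha\beta}\,g_\alpha=g_\beta/2$ and $\partial_{\alpha\beta}\,g_\beta=-2g_\alpha$. Consequently $\partial_{\alpha\beta}\ln\pi=\frac32\sum_gg_\alpha g_\beta$.

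Let $V=\sum_ll\sum_{\alpha,\beta}y_\alpha y_\beta\,\partial_{\alpha\beta}$. By invariance of Haar measure, $\int\partial_{\alpha\beta}(y_\alpha y_\beta f\pi)=0$ for every smooth $f$. Summing these identities gives $\mathbb E[f\delta]=-\mathbb E[Vf]$, where
$$\delta=\sum_ll\sum_{\alpha,\beta}\big(y_\beta^2-y_\alpha^2+y_\alpha y_\beta\,\partial_{\alpha\beta}\ln\pi\big)=p\big(1-L\|y_L\|^2\big)-\sum_ia^\top\Gamma_ia.$$
The second equality uses the telescoping sum $\sum_{l<L}l(\|y_l\|^2-\|y_{l+1}\|^2)=1-L\|y_L\|^2$. Taking $f=\delta$ gives $\mathbb E\delta^2\le\mathbb E|V\delta|$.

To bound $V\delta$, view each block $y_l$ as a vector in $\mathbb R^d$. Then $Vy=\Xi y$ and $Vg=\Xi'g$, where
$$\Xi=\sum_ll\,(y_{l+1}y_l^\top-y_ly_{l+1}^\top),\qquad\Xi'=\Delta^{-1}\Xi\Delta.$$
Since $\sum_l\|y_l\|\|y_{l+1}\|\le1$, we have $\|\Xi\|_{\rm op}\le L$ and $\|\Xi'\|_{\rm op}\le2L$.

Also $-\sum_ia^\top\Gamma_ia=\sum_gg^\top Qg$ with $Q=\frac32\sum_ll\,y_{l+1}y_l^\top$. The nuclear norms of $Q$ and $VQ$ are at most $\frac32L$ and $3L^2$. So $VQ+\Xi'^\top Q+Q\Xi'$ has nuclear norm at most $9L^2$, and
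$$|V\delta|\le2pL^2+9L^2\Big\|\sum_ggg^\top\Big\|_{\rm op}.$$
After removing the conditioning, the $g$ are independent standard Gaussian vectors. The last norm therefore has expectation at most $C(n_tm+d)$. ∎

## D PROOF OF LEM. 9

Write $h=h_t$, $K=K_t$, $\Pi=\Pi_t$ and $N=G_t^2$. Let $X$ be the records in $H_t$, and let $X_-$ be those in $H_0\cup\dots\cup H_{t-1}$. Let $\mathcal C$ consist of $\Theta$, $H$, $\xi_{>t}$ and all other records. Then
$$\mathcal F_t=(\mathcal C,Y_{\le t}),\qquad\mathcal F_{t-1}=(\mathcal C,X,\xi_t,Y_{<t}).$$

Draw $N$ conditionally independent copies of the whole experiment given $\mathcal F_{t-1}$, marked by superscripts $j$. Copy $j$ redraws $X_-^j$ from its posterior and continues the mechanism with fresh $\xi'_{\ge t}$.

Let $W=(w^1,\dots,w^N)$, and let $P_W$ project onto its span. The rule that generates $W$ uses neither $O_t$ nor $H_t$. Thus $W$ is conditionally independent of $O_t$ given the level-$t$ records, and $H_t$ is independent of all three jointly.

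Let $\hat P$ project onto $S_t^1+\dots+S_t^N$, which has dimension at most $G_t^6$. Define
$$\Gamma=\frac{n_t}{hp}\sum_{i\in H_t}\Gamma_i.$$

Suppose a symmetric $B$ is determined by $(\mathcal C,U)$, with $\|B\|_{\rm op}\le1$ and $\|B\|_F^2\le f$. Lem. 11(b), Donsker–Varadhan and the identity $n_t\sqrt m/p=KL$ give
$$\mathbb E\langle B,\Gamma\rangle\le8KL^2\big(I(X;U\mid\mathcal C)/h+f\big).\tag3$$

**Step 1: the hidden records carry the fingerprint.** We show that
$$\mathbb E\,\|P_W(\Gamma-\mathrm{Id}+L\Pi)P_W\|_F\le1.\tag4$$
Let the unit vector $a$ be a function of $W$, and put $\psi_i=a^\top\Gamma_ia$. We first bound $\mathbb E\psi_i^2$.

Compare with the experiment in which the mechanism receives a fixed dummy in place of record $i$, and the copies are drawn accordingly. Given $(\mathcal C,X,\xi_t)$, let $r$ be the likelihood ratio, real to dummy, of $(X_-,Y)$ in one run. Let $r_0$ be the likelihood ratio of $Y_{<t}$.

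The Gaussian moment formula, applied release by release, gives $\mathbb Er^s\le e^{s(s+1)L}$ for $s\ge0$ and for $s\le-1$. By Jensen's inequality the same bounds hold for $r_0$. For $N$ copies the ratio is $r_*=r_0^{1-N}\prod_jr^j$. Hölder's inequality gives
$$\mathbb Er_*\le\big(\mathbb Er_0^{2-2N}\big)^{1/2}\big(\mathbb Er^{2N}\big)^{1/2}\le e^{5N^2L}.$$

In the dummy experiment, $r_*$ has second moment $\mathbb Er_*$, and $a$ is independent of record $i$ given $\Theta$. Cauchy–Schwarz and Lem. 11(b) with $B=\pm aa^\top$ now give
$$\mathbb E\exp\big(|\psi_i|/(16L\sqrt m)\big)\le\big(2e\cdot e^{5N^2L}\big)^{1/2}.$$
Integrating the resulting tail bound gives $\mathbb E\psi_i^2\le CmL^4N^4$.

Given the $\psi_i$, the sum over the random set $H_t$ has mean $\frac h{n_t}\sum_i\psi_i$ and variance at most $\frac h{n_t}\sum_i\psi_i^2$. Together with Lem. 8 and (2), this yields
$$\mathbb E\big(a^\top(\Gamma-\mathrm{Id}+L\Pi)a\big)^2\le\frac{CKL^4}{\sqrt d}+\frac{CK^2L^6N^4}{h}\le\frac{CG_t^{10}}{Lh}.$$

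Choose, as a function of $W$, orthonormal vectors $a_1,\dots,a_N$ whose span contains $W$. Apply the last bound to each $a_j$ and each $(a_j\pm a_{j'})/\sqrt2$. The squared norm in (4) then has expectation at most $CG_t^{14}/(Lh)\le1$.

**Step 2: two information bounds.** Let $U_{\rm all}$ consist of $\xi_t$, all $N$ transcripts, and the $N$ indicators of the events $\mathcal G_t^j$. The copies are independent given $(\mathcal C,\xi_t,Y_{<t},X)$. By the chain rule and Lem. 10,
$$I(X;U_{\rm all}\mid\mathcal C)\le N\,I(X;Y\mid\mathcal C,\xi_t)+N\le2NLh.\tag5$$

Much less information suffices to determine $\hat P$. Let $T^j$ be the statistic of release $t$ in copy $j$. Then
$$Y_t^j=(T^1+\xi_t)+(T^j-T^1+\xi_t'^{\,j}).$$
By Lem. 10, the triple $(X_-^1,Y_{<t},T^1+\xi_t)$ carries information at most $Lh$ about $X$ given $\mathcal C$.

Two copies differ in at most $2h_{t-1}$ records, so $\|T^j-T^1\|\le4h_{t-1}$. Compare the $N$ second summands with pure $\mathcal N(0,\mathrm{Id}/2)$ noise in KL divergence. They add at most $16Nh_{t-1}^2=16h/G_t\le h$ to the information.

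Hence $\hat P$ is determined by $\mathcal C$ and a variable $\hat U$ with
$$I(X;\hat U\mid\mathcal C)\le2Lh.\tag6$$

**Step 3: unpredictable copies span a large subspace.** Put $\rho=L\tau_t$. Let $\mathcal A$ be the set of $j$ for which $\mathcal G_t^j$ holds and $w^j$ is farther than $\rho$ from the span of the other $N-1$ outputs. Let $\mathcal B$ be the event $|\mathcal A|\ge N/L$.

On $\mathcal B$, the matrix $W_{\mathcal A}$ has linearly independent columns. For such a matrix, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others (Tao & Vu, 2010, Lem. A.4). Here this sum is at most $|\mathcal A|/\rho^2$. So at least $\frac34|\mathcal A|$ singular values are at least $\rho/2$.

The projection onto the corresponding left singular vectors has the form $P_0=W_{\mathcal A}Q$ with $\|Q\|_{\rm op}\le2/\rho$. Each column of $W_{\mathcal A}$ satisfies $\|\Pi w^j\|\le\rho/L$ and $\|(\mathrm{Id}-\hat P)w^j\|\le\rho/G_t$. Therefore
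$$\|\Pi P_0\|_F^2\le4|\mathcal A|/L^2,\qquad\|(\mathrm{Id}-\hat P)P_0\|_F^2\le4|\mathcal A|/G_t^2.$$

At most $|\mathcal A|/4$ singular values of $(\mathrm{Id}-\hat P)P_0$ exceed $4/G_t$. Removing their right singular vectors from the range of $P_0$ leaves a projection $P$ of rank at least $|\mathcal A|/2$. It satisfies
$$\|(\mathrm{Id}-\hat P)P\|_{\rm op}\le\frac4{G_t},\qquad\langle P,\mathrm{Id}-L\Pi\rangle\ge\frac{|\mathcal A|}2-\frac{4|\mathcal A|}L\ge\frac N{4L}.$$
Set $P=0$ outside $\mathcal B$. Then $P$ is determined by $(\mathcal C,U_{\rm all})$, and its range lies in the span of $W$.

**Step 4: such a subspace is unlikely.** By (4) and $\|P\|_F\le\sqrt N$,
$$\frac N{4L}\Pr[\mathcal B]\le\sqrt N+\sqrt N\,\mathbb E\|\hat P\Gamma\hat P\|_F+\mathbb E\langle P-\hat PP\hat P,\Gamma\rangle.\tag7$$

For the middle term, take a $\frac12$-net of the unit Frobenius sphere of symmetric matrices supported on the range of $\hat P$. It needs at most $5^{G_t^{12}}$ elements. The element $B$ maximizing $\langle B,\Gamma\rangle$ attains at least $\frac12\|\hat P\Gamma\hat P\|_F$. Its index adds at most $2G_t^{12}\le h$ to (6). By (3) with $f=1$,
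$$\mathbb E\|\hat P\Gamma\hat P\|_F\le CKL^3\le C\sqrt N/L^2.$$

For the last term, $P-\hat PP\hat P$ has rank at most $2N$ and operator norm at most $8/G_t$. By (3) with $f=2N$ and by (5), this term is at most $CKL^3N/G_t\le CN/L^2$.

Finally $\sqrt N\le N/L^2$. So (7) gives $\Pr[\mathcal B]\le C/L$.

By exchangeability, $\Pr[1\in\mathcal A]=\mathbb E|\mathcal A|/N\le C/L$. Identify copy 1 with the original run, and let $S_{t-1}=\operatorname{span}(w^2,\dots,w^N)$. Its dimension is at most $N=G_{t-1}^4$. It is a function of $\mathcal F_{t-1}$ and of independent randomness, which we fix so that the probability bound persists. Then $\mathcal G_t\cap\{\operatorname{dist}(w,S_{t-1})\le L\tau_t\}$ is the required event. ∎

## E PROOF OF PROP. 7

The event $\mathcal G$ is $k$-predictable with $S_k=\operatorname{span}(w)$. Applying Lem. 9 $k$ times gives a 0-predictable event $\mathcal G_0$ with $\Pr[\mathcal G]\le\Pr[\mathcal G_0]+Ck/L$.

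Let $Z=\frac{n_0}{h_0}\sum_{i\in H_0}e_i$. This vector is independent of $\mathcal F_0$ and has covariance $(K_0^2/h_0)\,\mathrm{Id}$. Let $a$ and $a'$ be unit vectors along $w$ and $w-P_{S_0}w$, with a fixed choice if the vector is zero. On $\mathcal G_0$,
$$\tfrac1{20}\le\langle w,u\rangle\le4|\langle a,u-Z\rangle|+4\|P_{S_0}Z\|+L\tau_1|\langle a',Z\rangle|.\tag8$$

We bound the second moments of these terms.

- The Gaussian vector $\sum_ie_i-u$ is uncorrelated with every record $u+e_i$, so it is independent of $w$. Hence $\mathbb E\langle a,\sum_ie_i-u\rangle^2=(n_0+1)/d$.
- Lems. 10 and 11(a) give $\mathbb E\langle a,e_i\rangle^2\le6L/d$. The set $H_0$ is independent of $w$ and the $e_i$. So $\mathbb E\langle a,Z-\sum_ie_i\rangle^2\le6LK_0^2/h_0$.
- By independence, $\mathbb E\|P_{S_0}Z\|^2\le K_0^2G^4/h_0$.
- The vector $a'$ is determined by $(\mathcal F_0,Y)$. Lems. 10 and 11(a) give $\mathbb E\langle a',Z\rangle^2\le6LK_0^2$.

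Now use (2), $h_0=G^{14}$ and $\tau_1=48/G$. The right side of (8) has expectation at most $C/L$, so $\Pr[\mathcal G_0]\le C/L$. Thus $\Pr[\mathcal G]\le C(k+1)/L\le1/2$ when $C_0$ is large. ∎

## F PROOF OF THM. 4 AND COR. 6

**The losses.** A level-0 record $x$ receives the loss $-\langle x,w\rangle/2$. A higher-level record $(x_1,\dots,x_m)$ receives the loss
$$\frac1{3\sqrt{md}}\sum_{j=1}^m|\langle x_j,w\rangle|.$$
Before forming the loss, we replace a record by zero if $\|x\|>2$ on level 0, or if $\|(x_1,\dots,x_m)\|_{\rm op}>3\sqrt d$ on a higher level. All losses are then convex, 1-Lipschitz and of rank at most $m$.

Let $F$ be the sum of the losses. Put $A=n_0/2$ and $F^+(w)=F(w)+\frac A2\|w\|^2$. Let $\bar u$ be the mean of level 0. Let $\mathcal V$ be the subspace on which the top $L/(2k)$ blocks of every $O_tw$ vanish. It has dimension at least $d/2$ and is independent of $u$.

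With probability at least $0.9$, all of the following hold.

1. No record is replaced by zero.
2. $\|\bar u-u\|\le1/100$ and $\|P_{\mathcal V}u\|\ge2/3$.
3. On each level $t\ge1$, with $\nu=n_tm$, we have $\frac\nu2\|z\|\le\sum_g|\langle g,z\rangle|\le2\nu\|z\|$ for all $z$.

Items 1 and 2 follow from Gaussian concentration, since there are at most $d^2$ records. For item 3, symmetrization and contraction bound the expected uniform deviation from $\nu\sqrt{2/\pi}$ over unit vectors by $4\sqrt{\nu d}$. Markov's inequality then suffices, because $\nu\ge L^5d$.

On this event, level $t$ contributes between $\frac16$ and $\frac23$ times $K_t\sqrt d\,\|\Delta O_tw\|$ to $F(w)$. The point $w^\circ=0.6\,P_{\mathcal V}\bar u/\|P_{\mathcal V}\bar u\|$ has $\|\Delta O_tw^\circ\|\le1/\bar\gamma$ for all $t$. Therefore
$$F(w^\circ)\le F^+(w^\circ)\le(0.18-0.39)A+8A/L^5\le-A/5.$$

Conversely, suppose $\|w\|\le4$ and $F(w)\le-A/10$. Then $\langle\bar u,w\rangle\ge1/10$, so $\langle u,w\rangle\ge1/20$. Each higher level contributes at most $A\langle\bar u,w\rangle\le8A$, so $\|\Pi_tw\|\le24K_0/K_t\le\tau_t$. Thus $\mathcal G$ holds. Moreover, $F^+(w)\le0$ implies $\|w\|\le2\|\bar u\|\le4$.

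By Prop. 7, any output $w$ of $k$ releases of sensitivity 2 satisfies the following with probability at least $0.4$:
$$F^+(w)-F^+(w^\circ)\ge A/10,\qquad\text{and}\quad F(w)-F(w^\circ)\ge A/10\ \text{ if }\|w\|\le1.\tag9$$

**Proof of Thm. 4.** Copy each loss $\lfloor1/\mu\rfloor$ times and fill the dataset with zero losses. This is possible by (2). Each release has sensitivity at most 1 with respect to the original records. Put $\bar n=n/\lfloor1/\mu\rfloor\in[n\mu,2n\mu]$. Then
$$A^2/\bar n^2\ge c\Lambda_k^*.\tag{10}$$

Unused coordinates of the output only increase the objective, so we discard them. The losses are positively homogeneous. With $R=A/(\Lambda\bar n)$ we therefore have $\bar n\mathcal J(Rw)=RF^+(w)$. Apply (9) to the output divided by $R$. The expected excess risk is at least $0.04\,RA/\bar n\ge c\Lambda_k^*/\Lambda$. Some fixed dataset attains this average. ∎

**Proof of Cor. 6.** (a) Thm. 3 with $k=\lceil\log_2\log_2\gamma\rceil$ gives sufficiency. For necessity, take
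$$k=\Big\lfloor\log_2\frac{\ln\gamma}{20\ln\ln\gamma}\Big\rfloor.$$
For large $\gamma$ we have $\bar\gamma=\gamma$, $L\le\ln^2\gamma$ and $\gamma^{2^{-k}}\ge\ln^{20}\gamma$. So (1) holds, and the gap in Thm. 4 diverges. Fewer releases cannot do better.

(b) The lower bound follows from the second part of (9) and from (10). For the upper bound, run Alg. 1 with all minimizations over the ball. Use $E=32\sigma\gamma^{2^{-k}}$, $\lambda_1=E$ and $w_0=0$, and keep the proximal term also for $t=1$. The calculation of Appx. A gives a bias of at most $E$ and $R_k\le E$. Projecting $w_k$ onto the ball gives excess risk at most $2E$. ∎

## G PROOF OF THM. 5

All three losses are convex and satisfy
$$\max\{0,-z\}\le\varphi(z)\le\max\{0,-z\}+1,\qquad\varphi'(z)\le-\tfrac14\ \text{ for }z<1.$$

Let $\Lambda_0=25A^2/(4\bar n^2)$. By (2) and (10), $c\Lambda_k^*\le\Lambda_0\le1/64$. For $\Lambda<\Lambda_0$, multiplying all features by $\sqrt{\Lambda/\Lambda_0}$ reproduces the problem with parameter $\Lambda_0$. It therefore suffices to treat $\Lambda_0\le\Lambda\le1/64$ in (a) and $\Lambda=\Lambda_0$ in (b).

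Put $\lambda=\Lambda\bar n$, $R=A/(4\lambda)$ and $b_0=\max\{2,2R\}$. Then $RA=(\bar n/25)\Lambda_0/\Lambda$.

**The dataset.** We use one additional coordinate and specify the products $yx$, starting from the truncated records of Appx. F.

- A level-0 record $x$ becomes $(x/4,-1/2)$.
- A higher-level record $x$ becomes the three points $(\pm x/(6\sqrt d),\,1/b_0)$ and $(0,-1/b_0)$.

Copy these points $\lfloor1/\mu\rfloor$ times. Fill the remaining positions, at least half of the dataset, with $(0,1/b_0)$. Let $n_*\in[\bar n/2,\bar n]$ be the number of filler points divided by $\lfloor1/\mu\rfloor$. All norms are at most 1. Each release has sensitivity at most 2 with respect to the original records.

**The additional coordinate.** Write the model as $(2Rw,b)$, and let
$$\Psi(b)=n_*\varphi(b/b_0)+\lambda b^2/2+Ab.$$
If $b_0=2R$, then $8(\lambda b_0^2+Ab_0)=24RA<\bar n$. If $b_0=2$, then $8(\lambda b_0^2+Ab_0)=32\lambda+16A<\bar n$. In both cases $\Psi'<0$ below $b_0$, so the minimizer $b^*$ of $\Psi$ is at least $b_0$.

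For the hinge loss, $\Psi$ increases beyond $b_0$, so $b^*=b_0$. In case (b), we have $\lambda b^{*2}/2\le\Psi(0)\le\bar n$ and $\lambda b_0^2\ge\bar n/25$. These give $b^*\le8b_0$.

**Comparison with $F^+$.** Let $\ell$ be the loss assigned to a record in Appx. F. A level-0 point has margin $-R\ell(w)-b/2$, which is nonpositive at $(w^\circ,b^*)$. A triple has total loss
$$\varphi(s+z)+\varphi(s-z)+\varphi(-s),\qquad s=b/b_0,\quad z=R\ell(w)\ge0.$$

For the hinge loss, use $\varphi\ge0$ and $\varphi(z)\ge1-z$. A level-0 point costs at least $1+b/2+R\ell(w)$, and a triple costs at least $2+R\ell(w)$. Both bounds are equalities at $(w^\circ,b_0)$. Hence
$$\bar n\big(\mathcal J(2Rw,b)-\min\mathcal J\big)\ge R\big(F^+(w)-F^+(w^\circ)\big).\tag{11}$$
By (9), the expected excess risk is at least $0.04\,RA/\bar n\ge c\Lambda_0/\Lambda$. This proves (a).

In case (b), the corresponding lower bounds are $b/2+R\ell(w)$ and $R\ell(w)$. At $(w^\circ,b^*)$ they are tight up to an additive 11 per record, since $1\le s\le8$. So (11) holds after subtracting $11\sum_tn_t\le44\bar n/L^5\le RA/20$ from its right side. By (9), the excess risk is at least $RA/(20\bar n)=1/500$ with probability at least $0.4$. ∎
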